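# A bang-bang principle for generic Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimal time problem for Linear Complementarity Systems (LCS) whose input lies in a polytope and whose complementarity constraint depends on the state. A control is bang-bang if its values are vertices of the state-dependent complementarity pieces. For all system matrices outside a proper algebraic set, we prove that every reachable point is reached in the same time by a bang-bang control. For the same systems, every time-optimal control, when one exists, is bang-bang and is locally an affine feedback on an open set of times of full measure. The complementarity problem may have several solutions or none, and no bounded slope condition is assumed. For **P**-matrices and at least two states, we characterize the constraints for which the principle holds for generic dynamics.

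*Keywords:* Minimum-time control, Complementarity systems, Bang-bang principle, Mixed constraints.

## 1. INTRODUCTION

We consider the minimal time problem for an LCS:

$$T^*=\inf\ T \tag{1}$$

$$\text{s.t. }\begin{cases}\dot x=Ax+Bv+Fu,\\ 0\le v\perp Cx+Dv+Eu\ge 0,\\ u\in\mathcal U,\qquad\text{a.e. on }[0,T],\\ (x(0),x(T))=(x_0,x_f),\end{cases}\tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^{m_u}$, $v\in\mathbb R^m$, and $\mathcal U$ is a compact convex polytope. A *trajectory* is a solution of the first three lines of (2), with $x$ absolutely continuous and $(u,v)$ measurable. If several values of $v$ are admissible, the choice is left to the controller. Such systems describe, for instance, circuits with ideal diodes and compliant contacts (Brogliato (2003), Acary et al. (2011)).

For a linear system, the vertices of $\mathcal U$ generate the whole reachable set (LaSalle (1960)). Under a general position condition, time-optimal controls use no other values (Pontryagin et al. (1962)). Vieira et al. (2019) found the corresponding notion for (2): the admissible pairs $(u,v)$ form a finite union of polytopes, and a bang-bang control uses only their vertices. They proved that these controls generate the reachable set when $C=0$ and $D$ is a **P**-matrix, and asked for a wider class of LCS. When $C=0$, the system is linear with a fixed nonconvex control set, so Aumann's theorem applies. In the applications above, however, $C\neq0$.

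For $C\ne0$ the polytopes move with the state. They change combinatorial type, or disappear, when $x$ crosses certain hyperplanes, which we call *walls*. The available tools do not cover this situation. The bang-bang theorems of Krener (1974) and Sussmann (1979) require smooth vector fields satisfying bracket conditions. That of Bressan and Piccoli (1995) requires a concavity property of the velocity sets. The necessary conditions of Guo and Ye (2016) and Vieira et al. (2019) rest on a bounded slope condition, which can fail on walls. Pure state constraints already produce optimal arcs that are not bang-bang (see Wang et al. (2024)).

We prove that the bang-bang principle nevertheless holds for almost every LCS. Suppose that $D$ is an $\mathbf R_0$-matrix, that the constraints satisfy a rank condition (Assumption 3), and that $(A,B,F)$ avoids a proper algebraic set. Then bang-bang controls generate the reachable set at each time. Moreover, every time-optimal control is locally an affine vertex feedback on an open set of full measure (Theorem 11). The conditions on the constraints hold for every $C$ when $(D,E)$ is generic. If $D$ is a **P**-matrix and $n\ge2$, the rank condition is also necessary: without it, both conclusions fail on a nonempty open set of dynamics (Theorem 13). We do not assert that optimal controls exist (see Example 16).

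The main difficulty is that a trajectory may slide along walls on a nowhere dense set of times of positive measure. In the gaps of this set, it may use controls that a small displacement of the state makes inadmissible. We postpone the gaps to make room for a second order variation, and we propagate this variation without changing the position of the state relative to the walls. The proof borrows normal controllability from stratified control (Barles and Chasseigne (2015)), the variation of Goh (1966), and the scheme of higher order variations along a trajectory (Bianchini and Stefani (1993)). Repeated differentiation on sets of positive measure is used as in Chitour et al. (2008).

Section 2 states the general position conditions and shows that they are generic. Section 3 proves the bang-bang principle and its converse, and ends with examples. Classical results are recalled in Appendix A.

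## 2. GENERAL POSITION

### 2.1 Cells and vertices

Write $w=(u,v)$ and $G=[F\ \ B]$, so that $\dot x=Ax+Gw$. For a set $Q$ of pairs $(x,w)$, let $Q(x)=\{w:(x,w)\in Q\}$, and let $\operatorname{pr}Q$ be its projection on the state space. For $\alpha\subseteq\{1,\dots,m\}$ with complement $\bar\alpha$, set

$$\begin{aligned}\Pi&=\{(x,w):u\in\mathcal U,\ v\ge0,\ Cx+Dv+Eu\ge0\},\\ \mathcal P_\alpha&=\{(x,w)\in\Pi:\ v_\alpha=0,\ (Cx+Dv+Eu)_{\bar\alpha}=0\}.\end{aligned}$$

Each piece $\mathcal P_\alpha$ is a face of the polyhedron $\Pi$. The constraints of (2) read $(x,w)\in\Omega:=\bigcup_\alpha\mathcal P_\alpha$. A trajectory is *bang-bang* if $w(t)\in\mathcal E(x(t))$ a.e., where

$$\mathcal E(x)=\bigcup_\alpha\operatorname{Ext}\mathcal P_\alpha(x).\tag{3}$$

We denote by $\operatorname{Acc}_\Omega(x_0,T)$ the set of points reached from $x_0$ at time $T$. The points reached by bang-bang trajectories form $\operatorname{Acc}_{\mathcal E}(x_0,T)$.

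**Assumption 1.** $D$ is an $\mathbf R_0$-matrix, that is, $0\le v\perp Dv\ge0$ implies $v=0$.

This is assumed throughout. It holds whenever all principal minors of $D$ are nonzero, and it makes each $\mathcal P_\alpha(x)$ compact.

**Definition 2.** A *cell* is the relative interior of a nonempty face of some $\mathcal P_\alpha$. For a cell $\sigma$, let $k(\sigma)$ be the codimension of $\operatorname{pr}\sigma$, and let $d(\sigma)$ be the dimension of its nonempty fibres $\sigma(x)$. The cell is *regular* if $k(\sigma)=0$. In that case $O_\sigma=\operatorname{pr}\sigma$ is open.

The cells form a finite partition of $\Omega$. If $(x,w)\in\sigma\subseteq\mathcal P_\alpha$, the smallest face of $\mathcal P_\alpha(x)$ containing $w$ is $\bar\sigma(x)$, of dimension $d(\sigma)$. Hence $w\in\mathcal E(x)$ if and only if $d(\sigma)=0$.

We parametrize the affine hull of each cell by

$$w=K_\sigma x+\kappa_\sigma+N_\sigma\omega,\qquad x\in\operatorname{aff}\operatorname{pr}\sigma,\quad\omega\in\mathbb R^{d(\sigma)},$$

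with $N_\sigma$ injective. In $\sigma$ the dynamics is

$$\dot x=A_\sigma x+a_\sigma+G_\sigma\omega,\tag{4}$$

where $A_\sigma=A+GK_\sigma$, $a_\sigma=G\kappa_\sigma$ and $G_\sigma=GN_\sigma$. If $d(\sigma)=0$, we write $w_\sigma(x)=K_\sigma x+\kappa_\sigma$. All vertices have this form, so

$$|w|\le c(1+|x|)\quad\text{on }\Omega.\tag{5}$$

**Assumption 3.** Every cell satisfies $k(\sigma)=0$ or $d(\sigma)=0$.

This involves only $(C,D,E,\mathcal U)$. It says that the active constraints can impose an equation on the state alone only at a vertex.

**Proposition 4.** Assumption 3 holds if $C=0$. If all principal minors of $D$ are nonzero, it holds for every $C$, provided $E$ avoids a proper algebraic set depending only on $D$ and $\mathcal U$.

**Proof.** On a cell, $u$ lies in the relative interior of a face of $\mathcal U$, with direction space $L$. The index sets $I=\{i:v_i>0\}$ and $J=\{i:(Cx+Dv+Eu)_i=0\}\supseteq I$ are constant. The direction space of the cell is given by

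$$u\in L,\qquad v_{\bar I}=0,\qquad C_Jx+D_{JI}v_I+E_Ju=0.$$

Let $M=[D_{JI}\ \ E_J|_L]$. If $M$ is injective, then $d=0$. If $M$ is onto, or if $C=0$, then $k=0$. When $D_{II}$ is invertible, $D_{JI}$ is injective, so $M$ has maximal rank for $E$ outside a proper algebraic set. There are finitely many triples $(L,I,J)$. ∎

Fix a finite family of affine hyperplanes of $\mathbb R^n$, the *walls*, with two properties:

- for regular $\sigma$, the set $O_\sigma$ is an intersection of open half-spaces bounded by walls;
- for any other cell, $\operatorname{pr}\sigma$ lies in a wall.

A *flat* is $\mathbb R^n$ or a nonempty intersection of walls. The smallest flat containing $x$ is denoted $W(x)$. For each flat $W$, choose a linear map $\pi_W$ onto $\mathbb R^{\operatorname{codim}W}$ whose kernel is the direction space of $W$. A *chamber* is a component of the complement of the walls. If $\operatorname{pr}\sigma$ meets a chamber, then $\sigma$ is regular and $O_\sigma$ contains that chamber.

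**Lemma 5.** Let $\sigma$ be regular. There are finitely many Lipschitz maps $w_j$ on $O_\sigma$, affine on each chamber in $O_\sigma$, whose values at every $x\in O_\sigma$ are exactly the vertices of $\bar\sigma(x)$. In particular $w_j(x)\in\mathcal E(x)$.

**Proof.** Write $\bar\sigma(x)=\{w:Mw\le b+Lx\}$. Let $\ell$ be a linear form lying in no proper subspace spanned by rows of $M$. It has a unique maximizer $w_\ell(x)$ on $\bar\sigma(x)$, and every vertex is such a maximizer for some $\ell$.

The maximizer is characterized by the fact that $\ell$ is a nonnegative combination of the active rows. Hence the graph of $w_\ell$ over the convex set $\operatorname{pr}\bar\sigma$ is a union of faces of $\bar\sigma$. There are finitely many such graphs. Each $w_\ell$ is affine on finitely many closed polyhedra covering $\operatorname{pr}\bar\sigma$, and is therefore Lipschitz. If the projection of a cell of its graph meets a chamber, it contains that chamber, so $w_\ell$ is affine there. ∎

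We call these maps the *vertex feedbacks* of $\sigma$.

### 2.2 Generic dynamics

**Definition 6.** The dynamics $(A,G)$ is in *general position* if the following conditions hold for all cells $\sigma,\sigma'$ and all flats $W$.

- **(G1)** If $d(\sigma)\ge1$, the pair $(A_\sigma,G_\sigma)$ is controllable.
- **(G2)** If $\operatorname{codim}W\le d(\sigma)$, the map $\pi_WG_\sigma$ is onto.
- **(G3)** If $\operatorname{codim}W>d(\sigma)$, no nonzero subspace $V\subseteq\ker\pi_W$ satisfies $A_\sigma V\subseteq V+\operatorname{im}G_\sigma$.
- **(G4)** Suppose $\sigma,\sigma'$ are regular, $d(\sigma)=d(\sigma')=0$, and $w_\sigma\ne w_{\sigma'}$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_\sigma$. Then the numbers $0$, $\lambda_i$ and $\lambda_i-\lambda_l$ ($i\ne l$) are pairwise distinct. Moreover, all left eigenvectors $q$ and right eigenvectors $b$ of $A_\sigma$ satisfy
$$\begin{cases}qG(K_{\sigma'}-K_\sigma)b\ne0&\text{if }K_{\sigma'}\ne K_\sigma,\\ qG(\kappa_{\sigma'}-\kappa_\sigma)\ne0&\text{otherwise.}\end{cases}$$

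**Proposition 7.** For fixed $(C,D,E,\mathcal U)$, all $(A,G)$ outside a proper algebraic set are in general position.

**Proof.** There are finitely many conditions, and each is semialgebraic. A semialgebraic null set lies in a proper algebraic set (Bochnak et al. (1998)), so it suffices to show that each condition holds almost everywhere. The linear map $(A,G)\mapsto(A_\sigma,G)$ is bijective, and $G\mapsto G_\sigma$ is onto. This settles (G1) and (G2).

For (G3), put $k=\operatorname{codim}W>d=d(\sigma)$ and fix $G$. If $V$ violates (G3), it is invariant under some matrix $A_\sigma+G_\sigma K$. Hence

$$A_\sigma b=\lambda b+G_\sigma\eta$$

for some complex $\lambda$, $\eta$ and $b\ne0$ with $\pi_Wb=0$. Up to scaling of $(b,\eta)$, these triples depend on $n-k+d$ complex parameters. Each triple imposes $n$ independent affine conditions on $A_\sigma$. The complex matrices $A_\sigma$ concerned thus form a constructible set of dimension at most $n^2-k+d<n^2$. Its real points form a null set.

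For (G4), almost every $A_\sigma$ satisfies the eigenvalue condition. If $K_{\sigma'}\ne K_\sigma$, almost every $A_\sigma$ also makes $(K_{\sigma'}-K_\sigma,A_\sigma)$ observable, so that $(K_{\sigma'}-K_\sigma)b\ne0$ for all eigenvectors $b$. For such $A_\sigma$, the remaining conditions exclude finitely many proper subspaces of matrices $G$. Fubini's theorem concludes. ∎

The next lemma limits the number of independent walls along which a trajectory can slide. Its proof is an affine version of the controlled invariant subspace algorithm (Wonham (1985)).

**Lemma 8.** Suppose Assumption 3 holds and $(A,G)$ is in general position. There is a finite set $Z\subset\mathbb R^n$ with the following property. Along any trajectory, for almost every $t$ with $x(t)\notin Z$, the cell $\sigma(t)$ containing $(x(t),w(t))$ is regular, and

$$\operatorname{codim}W(x(t))\le d(\sigma(t)).\tag{6}$$

**Proof.** Fix $\sigma$ and $W$ with $\operatorname{codim}W>d(\sigma)$. Let $S$ be the set of times at which $\sigma(t)=\sigma$ and $x(t)\in W$. Define affine subspaces by $W_0=W$ and

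$$W_{i+1}=\{z\in W_i:\ A_\sigma z+a_\sigma\in\vec W_i+\operatorname{im}G_\sigma\},$$

where $\vec W_i$ is the direction space of $W_i$. Since $\dot x\in\vec W_i$ a.e. on $\{x\in W_i\}$, induction and (4) give $x(t)\in W_i$ a.e. on $S$.

The sequence becomes stationary. If its limit is nonempty, its direction space $V$ satisfies $A_\sigma V\subseteq V+\operatorname{im}G_\sigma$. By (G3), the limit is then a point. Let $Z$ collect these points over all pairs $(\sigma,W)$. This proves (6).

If $\sigma(t)$ is not regular, then $x(t)$ lies in a wall, and $d(\sigma(t))=0$ by Assumption 3. This contradicts (6). ∎

## 3. THE BANG-BANG PRINCIPLE

In Sections 3.1 and 3.2, Assumption 3 holds and $(A,G)$ is in general position.

### 3.1 From approximate to exact reachability

We work in space-time, with points $\zeta=(\tau,z)\in\mathbb R\times\mathbb R^n$. Let $w_j$ run over the vertex feedbacks of all regular cells, and let $O_j$ be the open domain of $w_j$. On $\mathbb R\times O_j$, set

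$$X_j(\zeta)=(1,\ Az+Gw_j(z)).$$

Let $\mathcal K(\zeta)$ be the convex cone generated by the $X_j(\zeta)$ with $z\in O_j$. By Lemma 5, it contains $(1,Az+Gw)$ whenever $(z,w)$ lies in a regular cell.

Given an initial point, let $\mathcal R^0$ be the set reached from it by finite concatenations of forward integral curves of the $X_j$. These concatenations are graphs of bang-bang trajectories. Let $\mathcal R$ be the closure of $\mathcal R^0$. By continuity, the forward flows of the $X_j$ preserve $\mathcal R$. Composing them gives

$$\operatorname{dist}(\zeta+sX,\mathcal R)=o(s)\quad(s\downarrow0)\qquad\text{for }\zeta\in\mathcal R,\ X\in\mathcal K(\zeta).\tag{7}$$

By Theorem 17, $\mathcal R$ is therefore preserved by the forward flow of every locally Lipschitz field that is defined on an open set and takes its values in $\mathcal K$.

**Lemma 9.** Let $\sigma$ be regular with $d(\sigma)\ge1$. If $\zeta=(\tau,z)\in\operatorname{int}\mathcal R$ and $z\in O_\sigma$, then $\zeta\in\mathcal R^0$.

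**Proof.** By (G1), $G_\sigma\ne0$, so some vertex feedback of $\sigma$ satisfies $Az+Gw_j(z)\ne0$. Follow $X_j$ backward from $\zeta$ for a short time. The resulting state trajectory is injective and bang-bang. By (6), it lies in a chamber at almost every time. We thus reach a point $\zeta'=(\tau',z')\in\operatorname{int}\mathcal R$, with $z'$ in a chamber contained in $O_\sigma$.

Near $z'$ the vertex feedbacks of $\sigma$ are affine, and $d(\sigma)+1$ of them have affinely independent values. Hence, for each constant $\omega$, the field $(1,A_\sigma z+a_\sigma+G_\sigma\omega)$ is a combination of the corresponding $X_j$ with smooth coefficients. The values of the Lie algebra generated by these $X_j$ therefore include $(1,A_\sigma z+a_\sigma)$ and all $(0,A_\sigma^iG_\sigma\omega)$. By (G1), this algebra has full rank.

Apply Theorem 18 to the fields $-X_j$, in a small neighbourhood of $\zeta'$ contained in $\mathcal R$. We obtain a nonempty open subset of $\mathcal R$ from whose points $\zeta'$ is reachable by finite concatenations. This subset meets $\mathcal R^0$. Hence $\zeta'\in\mathcal R^0$, and so $\zeta\in\mathcal R^0$. ∎

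### 3.2 Local replacement of a trajectory

**Proposition 10.** Let $(x,w)$ be a trajectory. For almost every $t_0$ with $w(t_0)\notin\mathcal E(x(t_0))$, there are times $t_1>t_0$, arbitrarily close to $t_0$, such that

$$x(t_1)\in\operatorname{Acc}_{\mathcal E}(x(t_0),T')$$

for every $T'$ in a neighbourhood of $t_1-t_0$.

**Proof.** Put $\xi(t)=(t,x(t))$ and define $\mathcal R$ with initial point $\xi(t_0)$. The cell $\sigma=\sigma(t_0)$ has $d(\sigma)\ge1$, so it is regular. By Lemma 9, it suffices to find $t_1>t_0$, arbitrarily close to $t_0$, with $\xi(t_1)\in\operatorname{int}\mathcal R$.

Suppose first that $x(t_0)\in Z$. For almost every such $t_0$, we have $Ax(t_0)+Gw(t_0)=0$, and there are $t_1\downarrow t_0$ with $x(t_1)=x(t_0)$. The controllable system (4) then has an equilibrium in $\sigma$. Every point near $\xi(t_1)$ is reached by waiting at this equilibrium and then applying a small piecewise constant variation of $\omega$. These trajectories stay in $\sigma$, so their endpoints are in $\mathcal R$.

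From now on $x(t_0)\notin Z$.

*Step 1: a local form of the dynamics.* Let $W=W(x(t_0))$ and $\pi=\pi_W$. We write $\pi\zeta=\pi z$ and $\mathbb W=\mathbb R\times W$. If $W=\mathbb R^n$, then $\pi=0$ and the statements about $\pi$ below are void. After discarding a null set of times $t_0$, we may assume that:

- $\operatorname{codim}W\le d(\sigma)$;
- $\dot x(t_0)=Ax(t_0)+Gw(t_0)$ and $\pi\dot x(t_0)=0$;
- $t_0$ is a density point of $\{t:\sigma(t)=\sigma,\ x(t)\in W\}$;
- $w$ is approximately continuous at $t_0$.

By (G2), $\pi G_\sigma$ has a right inverse $R$. Rescale $\pi$ so that $\|R\|\le1$. Let $\omega_0$ be the coordinate of $w(t_0)$, and replace $\omega$ in (4) by $\omega_0-R\pi A_\sigma(z-x(t_0))+\omega$. The space-time velocities in $\sigma$ become

$$Y(\zeta,\omega)=Y_0(\zeta)+\mathbf G\omega,\qquad Y_0(\zeta)=\dot\xi(t_0)+\mathbf A(\zeta-\xi(t_0)),$$

where

$$\mathbf G\omega=(0,G_\sigma\omega),\qquad\mathbf A(\tau,z)=(0,\hat Az),\qquad\hat A=(I-G_\sigma R\pi)A_\sigma.$$

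We have $\pi Y_0=0$ and $\pi\mathbf A=0$. The pair $(\hat A,G_\sigma)$ is controllable, since feedback preserves controllability.

Choose $r>0$ and an open ball $\mathcal B$ centred at $x(t_0)$ such that $\mathcal B$ meets only walls containing $W$, and

$$Y(\zeta,\omega)\in\mathcal K(\zeta)\quad\text{for }z\in\mathcal B,\ |\omega|\le r.\tag{8}$$

For a small vector $e\neq0$, *steering by $e$* means following $Y(\cdot,rRe/|e|)$ for the time $|e|/r$. This preserves $\mathcal R$, adds $e$ to $\pi\zeta$, and moves $\zeta$ by at most $c_0|e|$, for a constant $c_0>0$.

*Step 2: invariance.* Let $\mathcal B'$ be the concentric ball of half the radius. We claim that a Lipschitz curve in $\mathbb R\times\mathcal B'$ which starts in $\mathcal R$ and satisfies $\dot\zeta\in\mathcal K(\zeta)$ a.e. stays in $\mathcal R$.

Let $\rho(t)$ be the distance from $\zeta(t)$ to $\mathcal R$ in the norm $|\zeta|+2c_0|\pi\zeta|$. Suppose that $\rho(t)$ is small, and let $\zeta'$ be a nearest point of $\mathcal R$. Then $\pi\zeta'=\pi\zeta(t)$, since otherwise steering by $\pi(\zeta(t)-\zeta')$ would give a closer point. Hence $z'$ and $z(t)$ have the same position relative to every wall, and belong to the same sets $O_j$.

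Write $\dot\zeta(t)=\sum\beta_jX_j(\zeta(t))$ with $\beta_j\ge0$. The sum $\sum\beta_j=\dot\tau(t)$ is bounded. Applying (7) at $\zeta'$ to $\sum\beta_jX_j(\zeta')$ gives

$$\rho(t+s)\le(1+cs)\rho(t)+o(s).$$

Gronwall's lemma yields $\rho\equiv0$.

*Step 3: a flow that keeps the position relative to the walls.* Fix $t_2>t_0$ with $x([t_0,t_2])\subset\mathcal B'\setminus Z$. Let $S$ be the set of $t\in[t_0,t_2)$ such that

$$\sigma(t)=\sigma,\quad x(t)\in W,\quad\dot\xi(t)=Y(\xi(t),\omega(t)),\quad\pi\dot\xi(t)=0,\quad|\omega(t)|\le r/4,$$

where $\omega(t)$ is the new coordinate of $w(t)$. After removing a null set, every point of $S$ is a point of right density of $S$, and $t_0\in S$.

By Lemmas 5 and 8, for almost every $t\in[t_0,t_2]\setminus S$ we can write

$$\dot\xi(t)=X(t,\xi(t)),\qquad X(t,\zeta)=\sum_j\beta_j(t)X_j(\zeta).$$

Here the $\beta_j$ are measurable convex weights, and $\beta_j(t)=0$ unless $x(t)\in O_j$. Extend the $w_j$ to Lipschitz maps on $\mathbb R^n$, so that $X(t,\cdot)$ is defined everywhere. With $e=e(t,\zeta)=\pi(\dot\xi(t)-X(t,\zeta))$, define

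$$f(t,\zeta)=\begin{cases}Y(\zeta,\omega(t)),&t\in S,\\ X(t,\zeta)+r^{-1}|e|\,Y_0(\zeta)+\mathbf GRe,&t\notin S.\end{cases}$$

On $\mathbb R\times\mathcal B$, this field is bounded and Lipschitz in $\zeta$, uniformly in $t$. For $e\neq0$, the correction added to $X$ equals $r^{-1}|e|\,Y(\zeta,rRe/|e|)$. Thus, for almost every $t$,

$$\begin{gathered}f(t,\xi(t))=\dot\xi(t),\qquad\pi f(t,\zeta)=\pi\dot\xi(t),\\ \pi\zeta=\pi\xi(t)\ \Longrightarrow\ f(t,\zeta)\in\mathcal K(\zeta).\end{gathered}\tag{9}$$

Let $\Psi_{s,t}$ be the flow of $f$, defined near $\xi(s)$. All curves below stay close to $\xi([t_0,t_2])$, so Step 2 applies to them. By (9), if $s<t$ are in $S$, then $\Psi_{s,t}$ sends $\mathbb W$ into $\mathbb W$, and $\mathcal R\cap\mathbb W$ into $\mathcal R$.

Put $h=t-s$ and $\gamma=|[s,t]\setminus S|$. Then

$$|\Psi_{s,t}(\zeta+g)-\Psi_{s,t}(\zeta)-g|\le ch|g|,\tag{10}$$

$$|\Psi_{s,t}(\zeta+g)-\Psi_{s,t}(\zeta)-g-h\mathbf Ag|\le c(\gamma+h^2)|g|.\tag{11}$$

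Indeed, (10) follows from Gronwall's lemma. The difference $\Delta$ of the two solutions satisfies $\dot\Delta=\mathbf A\Delta$ on $S$ and $|\dot\Delta|\le c|g|$ elsewhere. Integrating and using (10) gives (11).

*Step 4: first variations.* Call a subspace $V\subseteq\mathbb R\times\ker\pi$ *available at* $s\in S$ if the following holds. For every $t\in S$ with $t>s$ and every $\varepsilon>0$, there is $\varrho>0$ such that, for all small $\delta>0$, there is a continuous map

$$\Theta:\{\zeta\in\mathbb W:|\zeta-\xi(s)|\le\varrho\}\times\{g\in V:|g|\le\delta\}\to\mathbb W$$

satisfying

$$\zeta\in\mathcal R\Rightarrow\Theta(\zeta,g)\in\mathcal R,\qquad|\Theta(\zeta,g)-\Psi_{s,t}(\zeta+g)|\le\varepsilon\delta.\tag{12}$$

Thus a jump by $g$ at time $s$ can be imitated with a small relative error. Subspaces of an available space are available. Define

$$V_0=\mathbf G(\ker\pi\mathbf G)+\operatorname{im}\mathbf A\mathbf G,\qquad V_{i+1}=V_i+\mathbf AV_i,\qquad V_i(s)=V_i+\mathbb R\,Y_0(\xi(s)).$$

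We show that $V_0(s)$ is available at every $s\in S$.

Write $g=\mu Y_0(\xi(s))+\mathbf G\eta_0+\mathbf A\mathbf G\eta_1$, where $\pi\mathbf G\eta_0=0$ and $(\mu,\eta_0,\eta_1)$ depends linearly on $g$. For a large constant $M$, set

$$h=\sqrt{M\delta},\qquad\gamma=|[s,s+h]\setminus S|,\qquad\ell=h-\gamma.$$

By density, $\gamma=o(h)$ as $\delta\to0$. Let $\phi=1$ on the first half, in measure, of $S\cap[s,s+h]$, and $\phi=-1$ on the second half.

We run through $[s,s+h]$ twice. The first pass starts at $\zeta$ and solves

$$\dot\zeta=\mathbf 1_S\Big[f(\cdot,\zeta)+\frac\mu\ell Y_0(\zeta)+\frac1\ell\mathbf G\eta_0+\frac4{\ell^2}\phi\,\mathbf G\eta_1\Big].\tag{13}$$

The second pass starts at the end of the first and solves $\dot\zeta=\mathbf 1_{S^c}f(\cdot,\zeta)$. Applying $\Psi_{s+h,t}$ to its endpoint defines $\Theta(\zeta,g)$. This map is continuous.

We check admissibility. The quantities $\mu/\ell$ and $\eta_0/\ell$ tend to $0$ with $\delta$, and $|\eta_1|/\ell^2\le c/M$. For $M$ large and $\delta$ small, the bracket in (13) is therefore a positive multiple of some $Y(\zeta,\omega')$ with $|\omega'|\le r$. By (8), it lies in $\mathcal K(\zeta)$. Since $\phi$ has mean zero, the first pass ends in $\mathbb W$. Since $\pi\dot\xi=0$ on $S$, (9) gives $\pi\zeta=\pi\xi$ throughout the second pass and afterwards. So the remaining velocities also lie in $\mathcal K$, and $\Theta$ takes values in $\mathbb W$. Step 2 gives the first half of (12).

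We now estimate the error. For $g=0$, the first pass stays within $O(\gamma)$ of the solution of $\dot\zeta=f$ with the same initial point. The second pass stays within $O(h)$ of it. Integrating the differences of velocities over $S$ and over $S^c$ respectively, we find that the second pass ends at $\Psi_{s,s+h}(\zeta)+O(\gamma h)$.

For general $g$, use the time spent in $S$ as a clock $\theta\in[0,\ell]$. Along the first pass, $Y_0(\zeta)=Y_0(\xi(s))+O(\varrho+h)$, and

$$\int_0^\ell e^{(\ell-\theta)\mathbf A}\phi\,d\theta=\frac{\ell^2}4\mathbf A+O(\ell^3).$$

By variation of constants, the extra terms in (13) shift the end of the first pass by $g+O((\varrho+h)\delta)$. The second pass changes this shift by $O(\gamma\delta)$. Together with (10), this gives

$$|\Theta(\zeta,g)-\Psi_{s,t}(\zeta+g)|\le c\big((\varrho+h)\delta+\gamma h\big).$$

Since $\gamma h=o(\delta)$, choosing $\varrho$ small and then $\delta$ small proves (12).

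*Step 5: higher variations.* Suppose that $V_i(s)$ is available at every $s\in S$. We show the same for $V_{i+1}(s)$.

Fix $s$, $t$ and $\varepsilon$. Write $g\in V_{i+1}(s)$ as $g=g_1+\mathbf Ag_2$, with $g_1\in V_i(s)$ and $g_2\in V_i$ depending linearly on $g$. Take $s'\in S\cap(s,t)$ with $h=s'-s\le1$, and let $\gamma=|[s,s']\setminus S|$.

Let $\Theta_1$ and $\Theta_2$ be maps as in (12), from $s$ to $s'$ and from $s'$ to $t$ respectively, with tolerance $\varepsilon_1$ and with $\delta$ replaced by $c\delta/h$. Define

$$\Theta(\zeta,g)=\Theta_2\big(\Theta_1(\zeta,\ g_1+g_2/h),\ -g_2/h\big).$$

For $\varrho$ and $\delta$ small, this map is well defined and continuous, and it preserves $\mathcal R$. By (11) and then (10),

$$\begin{aligned}\Psi_{s,s'}(\zeta+g_1+g_2/h)-g_2/h&=\Psi_{s,s'}(\zeta+g_1)+\mathbf Ag_2+O((\gamma/h+h)\delta)\\&=\Psi_{s,s'}(\zeta+g)+O((\gamma/h+h)\delta).\end{aligned}$$

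The flows are uniformly Lipschitz, so

$$|\Theta(\zeta,g)-\Psi_{s,t}(\zeta+g)|\le c\,(\gamma/h+h+\varepsilon_1/h)\,\delta,$$

with $c$ independent of $s'$ and $\varepsilon_1$. By density, we can choose $s'$ so that $\gamma/h+h$ is as small as we wish. Choosing $\varepsilon_1$ afterwards proves (12).

*Step 6: conclusion.* By controllability, any $z\in\ker\pi$ can be written $G_\sigma\eta_0+\sum_{i=1}^{n-1}\hat A^iG_\sigma\eta_i$. Applying $\pi$ gives $\pi G_\sigma\eta_0=0$. Hence $V_n=\{0\}\times\ker\pi$, and the whole space $\mathbb R\times\ker\pi$ is available at $t_0$.

Take any $t_1\in S$, $t_1>t_0$, so close to $t_0$ that $c(t_1-t_0)\le1/4$ in (10). Apply (12) with $\varepsilon=1/4$. On the $\delta$-ball of $\mathbb R\times\ker\pi$, the continuous map

$$\Phi(g)=\Theta(\xi(t_0),g)-\xi(t_1)$$

satisfies $|\Phi(g)-g|\le\delta/2$. By Brouwer's theorem, its image contains the ball of radius $\delta/2$. So $\mathcal R$ contains a neighbourhood of $\xi(t_1)$ in $\mathbb W$.

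Finally, let $\zeta$ be any point close to $\xi(t_1)$. Running backward the steering by $\pi(\zeta-\xi(t_1))$ leads from $\zeta$ into that neighbourhood. Hence $\zeta\in\mathcal R$, and $\xi(t_1)\in\operatorname{int}\mathcal R$. ∎

### 3.3 Reachable sets and optimal controls

**Theorem 11.** Suppose Assumptions 1 and 3 hold and $(A,G)$ is in general position.

1. For all $x_0\in\mathbb R^n$ and $T\ge0$,
$$\operatorname{Acc}_\Omega(x_0,T)=\operatorname{Acc}_{\mathcal E}(x_0,T).$$
In particular, restricting (1)(2) to bang-bang controls does not change $T^*$.
2. Every minimizer of (1)(2) is bang-bang. Moreover, there is an open subset of $[0,T^*]$ of full measure such that, on each of its components, $w(t)=w_\sigma(x(t))$ a.e. for a single regular cell $\sigma$ with $d(\sigma)=0$.

**Proof.** (1) Consider a trajectory on $[0,T]$. Up to a null set, the intervals $[t_0,t_1]$ of Proposition 10 form a Vitali cover of $\{t:w(t)\notin\mathcal E(x(t))\}$. Extract countably many disjoint intervals covering almost all of this set. On each, substitute a bang-bang trajectory with the same endpoints and duration.

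The resulting pair $(\tilde x,\tilde w)$ is measurable, and it is bounded by (5) and Gronwall's lemma. On each chosen interval, $A\tilde x+G\tilde w$ has the same integral as $\dot x$. Hence $\tilde x(t)=x_0+\int_0^t(A\tilde x+G\tilde w)$ for all $t$. So $(\tilde x,\tilde w)$ is a bang-bang trajectory ending at $x(T)$.

(2) If a minimizer were not bang-bang, Proposition 10 would shorten it. A minimizer is also injective, so it meets $Z$ at finitely many times. By (6), the open set of times at which $x(t)$ lies in a chamber has full measure.

Consider a compact interval in this set. On it, $x$ stays in one chamber $\mathcal C$. Let $\Sigma$ be the set of cells with $d=0$ whose projection contains $\mathcal C$. For $z\in\mathcal C$, the points $w_\sigma(z)$, $\sigma\in\Sigma$, are distinct and make up $\mathcal E(z)$. The trajectory is thus time-optimal for the system $\dot z=A_\sigma z+a_\sigma$ on $\mathcal C$, with control $\sigma\in\Sigma$. By Theorem 19, there is a nowhere vanishing row vector $p(t)$ such that, almost everywhere,

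$$\dot p=-pA_{\sigma(t)},\qquad\sigma(t)\in\arg\max_{\sigma\in\Sigma}\ pGw_\sigma(x).$$

We claim that the maximizer is unique at almost every time. Otherwise there are $\sigma\ne\sigma'$ and a set of positive measure on which $\sigma(t)=\sigma$ and

$$\varphi(x,p):=pG\big(w_{\sigma'}(x)-w_\sigma(x)\big)=0.$$

By repeated differentiation, all derivatives of $\varphi$ along the field $(A_\sigma x+a_\sigma,-pA_\sigma)$ vanish at almost every time of this set. Choose such a time with $x(t)\ne\bar x:=-A_\sigma^{-1}a_\sigma$. By analyticity, $\varphi$ vanishes on the whole orbit of this field through $(x(t),p(t))$.

Expand $p(t)=\sum p_iq_i$ and $x(t)-\bar x=\sum y_lb_l$ in left and right eigenvectors of $A_\sigma$. For all $s$,

$$\sum_ip_ie^{-\lambda_is}\,q_iG(w_{\sigma'}-w_\sigma)(\bar x)+\sum_{i,l}p_iy_l\,e^{(\lambda_l-\lambda_i)s}\,q_iG(K_{\sigma'}-K_\sigma)b_l=0.\tag{14}$$

If $K_{\sigma'}=K_\sigma$, then (G4) gives $p(t)=0$, which is impossible. Otherwise (G4) gives $p_iy_l=0$ for all $i\ne l$. Both $(p_i)$ and $(y_l)$ are nonzero, so each has exactly one nonzero coordinate, with the same index. The constant term of (14) is then nonzero by (G4). This contradiction proves the claim.

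The set of times at which the maximizer is unique is open, and the maximizer is locally constant on it. Exhausting the chamber times by countably many compact intervals completes the proof. ∎

**Corollary 12.** Fix the dimensions and the polytope $\mathcal U$. Both conclusions of Theorem 11 hold for all $(A,B,C,D,E,F)$ outside a proper algebraic set.

**Proof.** The number of cells is bounded in terms of $m$ and $\mathcal U$. So is the number of walls needed, because each facet of $\operatorname{pr}\bar\sigma$ is the projection of a face of $\bar\sigma$. Consider the data that satisfy the hypotheses of Theorem 11 for some choice of parametrizations and of at most this many walls. By the Tarski–Seidenberg theorem, they form a semialgebraic set. Its complement is null by Propositions 4 and 7 and Fubini's theorem, and so lies in a proper algebraic set. ∎

### 3.4 Necessity of the rank condition

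**Theorem 13.** Let $n\ge2$, let $D$ be a **P**-matrix, and suppose that Assumption 3 fails. Then, for all $(A,B,F)$ in a nonempty open set, there are $x_0\ne x_f$ such that (1)(2) has a unique minimizer, and this minimizer satisfies $w(t)\notin\mathcal E(x(t))$ a.e. In particular,

$$\operatorname{Acc}_{\mathcal E}(x_0,T^*)\ne\operatorname{Acc}_\Omega(x_0,T^*).$$

Consequently, for $n\ge2$ and a **P**-matrix $D$, each conclusion of Theorem 11 holds for generic $(A,B,F)$ if and only if Assumption 3 holds.

**Proof.** *Step 1: a cell with $k=d=1$.* Since $D$ is a **P**-matrix, $\Omega$ is the graph of a continuous map on $\mathbb R^n\times\mathcal U$ (Cottle et al. (2009)). The points above chambers are therefore dense in $\Omega$, and each cell lies in the closure of a regular cell.

Join a cell with $k,d\ge1$ to a regular cell by an increasing chain of faces whose dimensions $n-k+d$ increase by one. Along this chain, $k$ does not increase and $d$ does not decrease. So some cell $\sigma_1$ has $k=1$ and $d\ge1$.

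Choose $z\in\operatorname{pr}\sigma_1$ outside the projections of the cells with $k\ge2$. Choose $w$ in the relative interior of an edge of $\bar\sigma_1(z)$. The cell $\sigma$ containing $(z,w)$ has $k=d=1$.

*Step 2: an open set of dynamics.* Let $\pi$ be a nonzero row vector that is constant on $\operatorname{pr}\sigma$. The linear forms that are constant on $\sigma$ are the $(\mu\pi-\ell K_\sigma,\ \ell)$ with $\mu\in\mathbb R$ and $\ell N_\sigma=0$. Let $\mathcal N$ be the relative interior of the normal cone to $\Pi$ along $\sigma$. It is open in this space of forms, and each of its elements is maximized over $\Pi$ exactly on $\bar\sigma$.

Put $g=GN_\sigma$. When $\pi g\ne0$, define

$$w^*(z)=K_\sigma z+\kappa_\sigma-N_\sigma\frac{\pi(A_\sigma z+a_\sigma)}{\pi g},\qquad\mu(p)=\frac{pA_\sigma g}{\pi g},$$

$$\Lambda(p)=\big(\mu(p)\pi-pGK_\sigma,\ pG\big).$$

Consider the pairs $(A,G)$ with $\pi g\ne0$ for which some $x_0$ and some row vector $p_0$ satisfy

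$$\begin{gathered}p_0g=0,\qquad(x_0,w^*(x_0))\in\sigma,\\ \Lambda(p_0)\in\mathcal N,\qquad p_0(Ax_0+Gw^*(x_0))>0.\end{gathered}\tag{15}$$

This set is open: after a small perturbation, keep $x_0$ and replace $p_0$ by $p_0-(p_0g/\pi g)\pi$.

To see that it is nonempty, choose $(x_0,w_0)\in\sigma$ with $x_0\ne0$, and a form $(\mu\pi-\ell K_\sigma,\ell)\in\mathcal N$. Choose $g$ not parallel to $x_0$ with $\pi g\ne0$, and then $p_0\ne0$ with $p_0g=0$. Since $\ell N_\sigma=0$, there is $G$ with $GN_\sigma=g$ and $p_0G=\ell$.

The vectors $Ag$ and $Ax_0$ can be prescribed freely, and $p_0,\pi$ are independent. So we can arrange

$$\mu(p_0)=\mu,\qquad\pi(Ax_0+Gw_0)=0,\qquad p_0(Ax_0+Gw_0)>0.$$

Then $w^*(x_0)=w_0$, and (15) holds.

*Step 3: optimality.* Starting from $(x_0,p_0)$ as in (15), solve

$$\dot x=Ax+Gw^*(x),\qquad\dot p=-pA_\sigma+\mu(p)\pi.$$

Both $\pi x$ and $pg$ are constant. For small $T>0$, we therefore have $(x,w^*(x))\in\sigma$ and $\Lambda(p)\in\mathcal N$ on $[0,T]$. We may also assume $p(s)\dot x(t)>0$ for all $s,t\in[0,T]$. Put $x_f=x(T)$.

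Every trajectory $(x',w')$ issued from $x_0$ satisfies

$$\frac d{dt}\,p(x'-x)=\Lambda(p)\big(x'-x,\ w'-w^*(x)\big)\le0.\tag{16}$$

If $x'(T')=x_f$ with $T'<T$, then (16) gives $\int_{T'}^Tp(T')\dot x(t)\,dt\le0$, a contradiction. So $T^*=T$.

If $x'(T)=x_f$, equality holds a.e. in (16), so $(x',w')\in\bar\sigma$ a.e. Then $\pi x'$ is constant, which forces $w'=w^*(x')$ and hence $x'=x$. The minimizer is unique, and it stays in a cell with $d=1$. ∎

**Example 14.** Let $m=m_u=1$, $\mathcal U=[-1,1]$, $D>0$, $C\ne0$ and $n\ge2$. If $E\ne0$, Assumption 3 holds. The bang-bang inputs are then $u=\pm1$, together with $u=-Cx/E$ when this value lies in $\mathcal U$. If $E=0$, the cell $\{Cx=0,\ |u|<1,\ v=0\}$ has $k=d=1$. Hence the bang-bang principle holds for generic $(A,B,F)$ exactly when $E\ne0$.

**Example 15.** Consider the following state-dependent version of Example 12 in Vieira et al. (2019), with $C\neq0$:

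$$0\le v\perp Cx-v+u\ge0,\qquad|u|\le1.$$

There are two solutions $v$ when $Cx+u>0$, and no admissible control when $Cx<-1$. On the wall $Cx=-1$, the vector $(-C,0)$ is normal to $\Omega$, so the bounded slope condition fails. Assumptions 1 and 3 hold nevertheless, and Theorem 11 applies to generic $(A,B,F)$. For $|Cx|<1$, the bang-bang values are

$$\mathcal E(x)=\{(-Cx,0),\ (1,0),\ (1,1+Cx)\}.$$

**Example 16.** Assumptions 1 and 3 do not ensure that $T^*$ is attained. Take $|u|\le1$ and

$$\dot x_1=x_1+u,\qquad\dot x_2=x_1+u+2v,\qquad0\le v\perp x_1+u+v\ge0,$$

so that $\dot x_2=|x_1+u|$. Let $x_0=(0,0)$ and $x_f=(0,1)$. Since $x_1$ must return to $0$, we have $|x_1|<1$ throughout. Hence

$$|x_1+u|\le1+ux_1=1+x_1\dot x_1-x_1^2,$$

and $T\ge1+\int_0^Tx_1^2$. The case $x_1\equiv0$ gives $x_2\equiv0$, so $T>1$.

On the other hand, $N$ round trips of $x_1$ between $0$ and $1/(2N)$, with $u=\pm1$, reach $x_f$ in the time $N\ln\frac{2N+1}{2N-1}$. This tends to $1$. So $T^*=1$ is not attained.

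## 4. CONCLUSION

For a polytopic input set and generic matrices, the bang-bang property of Vieira et al. (2019) needs neither $C=0$ nor a **P**-matrix. For these systems, optimal controls are locally affine vertex feedbacks outside a closed null set of times. When $D$ is a **P**-matrix and $n\ge2$, Assumption 3 is the exact condition on the constraints for this generic behaviour. Two questions are left open: whether the equality of reachable sets holds for every $(A,B,F)$ under Assumptions 1 and 3, and whether the exceptional set of times in Theorem 11 is generically countable.

## Appendix A. CLASSICAL RESULTS

We use without further comment that the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets. The first theorem below can be found in Aubin and Cellina (1984), and the other two in Agrachev and Sachkov (2004).

**Theorem 17.** (Nagumo). Let $Y$ be a locally Lipschitz vector field on an open subset $O$ of a Euclidean space, and let $\mathcal R$ be closed. Suppose that $\operatorname{dist}(\zeta+sY(\zeta),\mathcal R)=o(s)$ as $s\downarrow0$ for every $\zeta\in\mathcal R\cap O$. Then forward integral curves of $Y$ issued from $\mathcal R\cap O$ stay in $\mathcal R$.

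**Theorem 18.** (Krener). Suppose that a family of smooth vector fields on an open set $O$ generates a Lie algebra of full rank at every point. Then the set reached from any point by finite concatenations of forward integral curves in $O$ has nonempty interior.

**Theorem 19.** (Maximum principle). Let $f_\sigma$, $\sigma\in\Sigma$, be finitely many smooth vector fields on an open set. Let $x$ be time-optimal between its endpoints for $\dot x=f_{\sigma(t)}(x)$, among measurable controls. Then there is a nowhere vanishing absolutely continuous row vector $p$ such that, almost everywhere,

$$\dot p=-p\,Df_{\sigma(t)}(x),\qquad pf_{\sigma(t)}(x)=\max_{\sigma\in\Sigma}pf_\sigma(x).$$
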